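\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Computing the Split Rank Is EXPTIME-Hard in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that deciding whether $t$ rounds of \emph{split cuts} turn a rational polytope into its integer hull is EXPTIME-hard for pure-integer programs with $62$ variables and a bounded number of constraints, where $t$ is part of the input and is written in unary. Thus, without any complexity assumption, the split rank cannot be computed in polynomial time in this dimension, although one can optimize in polynomial time over both the first split closure and the integer hull. Nor can the integrality gap left after $t$ rounds be approximated within any factor in polynomial time. As applications, we obtain EXPTIME-hardness for the rank of a cut for pure-integer corner relaxations with boundedly many rows and columns, and EXPTIME-completeness when the input includes a bound on the coefficients of the disjunctions.
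\end{abstract}

\section{Introduction}

Split cuts are applied in rounds, and the first round is well understood. The split closure of a rational polyhedron is a polyhedron \cite{CKS}, and it can be assembled from the relaxations associated with the bases of the system \cite{ACL}. On a corner relaxation it has a closed form: Basu and Molinaro \cite{BM} showed that it is given by the \emph{$\alpha$-cuts}, a family of cut-generating functions indexed by integer vectors. They also showed that one round can be arbitrarily weak, even with one row and two integer nonbasic variables. One would therefore like to have the same command of the later rounds: to recognize the cuts that $t$ rounds produce, to compute the bound that they give, and to tell how many rounds a program needs.

When the dimension grows, a single round is already NP-hard \cite{CL,Lee}, as is integer programming itself. In fixed dimension there is much reason for optimism. Integer programming is polynomial \cite{Lenstra}. In the plane, the split closure has polynomial size and two rounds always suffice \cite{BCDJ}. Bhardwaj and Narayanan \cite{BN1} recently proved, using \cite{AH}, that in every fixed dimension one can separate over the split closure in polynomial time. They also construct in polynomial time a sequence of split cuts that ends at the integer hull, and in \cite{BN2} they bound the split rank by a polynomial in every dimension.

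In fixed dimension, then, the sequence of split closures has polynomial length and is tractable at both ends. In this paper we show that its intermediate terms are provably intractable.

Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:results} states the results.

\subsection{Preliminaries}\label{sec:prelim}

\subsubsection{Split Cuts and Split Rank}

Unless stated otherwise, all variables are integer variables. An \emph{integral function} is an affine function $\omega(p)=\alpha p+\alpha_0$ with $\alpha\in\Z^n\setminus\{0\}$ and $\alpha_0\in\Z$. For a convex set $X\subseteq\R^n$ let
\[
X^\omega=\conv\{p\in X:\ \omega(p)\le 0\ \text{ or }\ \omega(p)\ge 1\}.
\]
In particular, $X^\omega$ contains every point of $X$ at which $\omega$ is an integer. Inequalities valid for $X^\omega$ are \emph{split cuts}, and the \emph{split closure} of $X$ is $\bigcap_\omega X^\omega$. If $\omega<1$ on $X$, then $\omega\le 0$ on the split closure.

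For a rational polyhedron $P$, let $P^{(0)}=P$, let $P^{(t+1)}$ be the split closure of $P^{(t)}$, and let $P_I=\conv(P\cap\Z^n)$. The \emph{split rank} of $P$ is the least $t$ with $P^{(t)}=P_I$. The split rank of an inequality is the least $t$ for which it is valid for $P^{(t)}$.

Numbers are encoded in binary, except for numbers of rounds, which are encoded in unary. Hardness refers to polynomial-time many-one reductions. We use freely that in fixed dimension one can pass between inequalities and generators of a polyhedron in polynomial time.

\subsubsection{Corner Relaxations and $\alpha$-cuts}

A \emph{pure-integer corner relaxation} with $r$ rows and $n$ columns is a rational system
\[
x=f+\sum_{i=1}^n q^iz_i,\qquad x\in\Z^r,\quad z\in\Z^n_+ .
\]
A \emph{valid cut} is an inequality $\pi z\ge1$, with $\pi\ge0$, that all solutions satisfy. Its split rank is taken with respect to the linear relaxation, and disjunctions may involve both $x$ and $z$.

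The $\alpha$-cut of \cite{BM} is the Gomory mixed-integer cut of the combination of the rows with multipliers $\alpha\in\Z^r$. When $\alpha f$ has fractional part $1/2$, its coefficient on a continuous ray $q$ is $2|\alpha q|$.

\subsection{Statement of Results}\label{sec:results}

Our main result is the following.

\begin{thm}\label{thm:main}
Given a rational polytope $P\subseteq\R^{62}$ and a number of rounds $t$, it is EXPTIME-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] $P^{(t)}=P_I$;
\item[(b)] $P^{(t)}$ contains a point whose last coordinate is $1/8$.
\end{enumerate}
This holds even under the promise that $P_I$ is the facet of $P$ on which the last coordinate vanishes, that the split rank of $P$ is $t$ or $t+1$, and that the number of inequalities defining $P$ is at most an absolute constant.
\end{thm}

By the time hierarchy theorem, this gives lower bounds that rest on no conjecture.

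\begin{cor}\label{cor:time}
There is a constant $\epsilon_0>0$ such that no deterministic algorithm computes the split rank of rational polytopes in $\R^{62}$ in time $O(2^{L^{\epsilon_0}})$, where $L$ is the input length. The same holds for approximating $\max_{P^{(t)}}cp-\max_{P_I}cp$ within any multiplicative factor, given $P$, $c$ and $t$.
\end{cor}

Our first application returns to the setting of \cite{BM}.

\begin{thm}\label{thm:corner}
There is an absolute constant $n_0$ for which the following problem is EXPTIME-hard: given a pure-integer corner relaxation with at most $n_0$ rows and columns, a valid cut and a number $t$, decide whether the cut has split rank at most $t$.
\end{thm}

A split cut for a corner relaxation is certified by one integer vector $\alpha$ and a formula. By Theorem~\ref{thm:corner}, unless $\mathrm{NP}=\mathrm{EXPTIME}$, the cuts of rank at most $t$ have no certificates of their rank that can be checked in time polynomial in $t$ and the data.

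Our second application shows that EXPTIME is the right class when the disjunctions are bounded.

\begin{thm}\label{thm:bounded}
The following problem is EXPTIME-complete: given a rational polytope $P\subseteq\R^{62}$, a number of rounds $t$ and an integer $B$, decide whether $t$ rounds of split cuts with $\|\alpha\|_\infty\le B$ give $P_I$. It is EXPTIME-hard already for $B=1$.
\end{thm}

We do not prove membership in EXPTIME for unrestricted disjunctions, or hardness of approximating the rank beyond an additive error of one. We have not tried to minimize the dimension.

The polytope of Theorem~\ref{thm:main} is a perturbed pyramid. Each round multiplies its height by about $2/5$, and the $\alpha$-cut formula shows that only six disjunctions are responsible for this (Section~\ref{sec:pyramid}). The exact height after $T$ rounds is then governed by a recursion on six sets of inequalities (Section~\ref{sec:registers}), which can simulate exponentially many steps of a machine (Section~\ref{sec:computing}). If the machine accepts, the height falls below $1$ by a doubly exponentially small amount, and the next round brings it to $0$. Otherwise the height is at least $1$, and a constant part of it survives.

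\paragraph{Comparison with earlier constructions}
The reductions in \cite{CL,Lee} use one round and let the dimension grow. Ours keeps the dimension fixed and draws its hardness from the rounds. Pyramids that shrink slowly under split cuts go back to Cook, Kannan and Schrijver \cite{CKS}; see \cite{LR} for higher dimensions and \cite{CDDFG} for a pure-integer version. We need their height exactly, and we need to make it depend on a computation. The machine simulation combines three known ideas: Cantor-set encodings of stacks \cite{SS}, the description of polygons inscribed in a parabola by reflections \cite{KP,BFMP}, and repeated squaring of a transition relation \cite{Savitch}. The second of these is also used in \cite{BN1}, to give small formulations of first closures.

\section{Split Cuts on a Pyramid}\label{sec:pyramid}

Let $\Delta=\{x\in\R^6_+: x_1+\dots+x_6=3\}$. We regard $x_1,\dots,x_5$ as coordinates and $x_6$ as an integral function of them. The vertices of $\Delta$ are $v^k=3e^k$, and its center is $f=(\frac12,\dots,\frac12)$. The functions $x_k$ and $1-x_k$, which define the same disjunction, are called \emph{coordinate splits}.

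\begin{lemma}\label{lem:pyramid}
Let $\Pi$ be the convex hull of $\Delta\times\{0\}$ and $b=(f,\eta)$, where $\eta>0$. Let $\omega(x,h)=\alpha x+\alpha_0+\beta h$, where $\alpha$, $\alpha_0$ and $2\beta\eta$ are integral and $\alpha x$ is not constant on $\Delta$. Then $(f,\mu\eta)\in\Pi^\omega$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\mu=1/4$;
\item[(ii)] $\mu=2/5$ and $\beta=0$;
\item[(iii)] $\mu=2/3$, $\beta=0$, and $\omega$ is not a coordinate split.
\end{enumerate}
\end{lemma}

\begin{proof}
The base lies in $\Pi^\omega$, so it suffices to find a point of $\Pi^\omega$ above $f$ of height at least $\mu\eta$. We have $\omega(b)\in\frac12\Z$, and $b\in\Pi^\omega$ unless $\omega(b)=1/2$. Assume the latter. Let $\omega_k=\omega(v^k,0)$ and $\psi_k=|2\omega_k-1|\ge1$, which is the $\alpha$-cut coefficient of the ray $(v^k,0)-b$. The point $b+((v^k,0)-b)/\psi_k$ lies in $\Pi$ and has $\omega\in\{0,1\}$. Averaging these six points with weights $\psi_k/\Psi$, where $\Psi=\sum_k\psi_k$, gives
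\[
\bigl(f,(1-6/\Psi)\eta\bigr)\in\Pi^\omega .
\]
The integers $\omega_k$ are congruent modulo $3$ and not all equal. So one of them lies outside $\{0,1\}$, and $\Psi\ge8$. This proves (i).

If $\beta=0$, then $\sum_k\omega_k=3$. If the common residue is $2$, then every $\psi_k\ge3$ and $\Psi\ge18$. Otherwise, replacing $\omega$ by $1-\omega$ if necessary, $\omega_k=3n_k$ for integers $n_k$ with sum $1$. Then
\[
\Psi=4\sum_k(\omega_k-\tfrac12)^+\ge10\sum_k n_k^+ .
\]
This is at least $10$. It is at least $20$ unless $(n_k)$ is a unit vector, in which case $\omega$ is a coordinate split. This proves (ii) and (iii).
\end{proof}

\section{Register Systems}\label{sec:registers}

A \emph{register system} in dimension $m$ consists of rational polyhedral cones $K_k\subseteq\R^m$ and rational polytopes $G_k\subseteq\R\times K_k$ containing the origin, for $k=1,\dots,6$, together with an integer $M\ge1$. The contents of register $k$ evolve by
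\[
G_k^0=G_k,\qquad G_k^{t+1}=(\R\times K_k)\cap\sum_{j\ne k}G_j^t .
\]
Each pair $(\rho,g)\in G^t_k$ will stand for an inequality of split rank at most $t$. Note that $0\in G_k^t$ for all $t$.

We also need a dual recursion. Let $Y_k=\{w: gw\le0\text{ for all }g\in K_k\}$. For a \emph{price} $w\in[-M,M]^m$ define
\[
\phi_k^0(w)=\max_{(\rho,g)\in G_k}(\rho+gw),\qquad
\phi_k^{t+1}(w)=\min\Bigl\{\sum_{j\ne k}\phi_j^t(w'):\ w'\in[-M,M]^m,\ w-w'\in Y_k\Bigr\}.
\]
By induction these functions are convex and piecewise linear, so the minimum is attained. Each price will give a point that survives $t$ rounds.

A vector is \emph{elementary} if it lies in $Y_k$ for at least three indices $k$. The system is \emph{sparse} if every vector of $\R^m$ is a sum of elementary vectors and, for each $k$, every vector of $Y_k$ is a sum of elementary vectors belonging to $Y_k$. The main result of this section is the following.

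\begin{lemma}\label{lem:register}
Fix $m$. Given a sparse register system, a number of rounds $T\ge1$ and a rational $V_0\ge0$, one can construct in polynomial time a full-dimensional rational polytope $P\subseteq\R^{m+6}$, with last coordinate $H$, such that $P_I$ is the facet $H=0$, the split rank of $P$ is $T+1$ or $T+2$, and:
\begin{enumerate}
\item[(a)] if $(V,0)\in\sum_kG_k^T$ for some $V>V_0$, then $P^{(T+1)}=P_I$;
\item[(b)] if $\sum_k\phi_k^T(w)\le V_0$ for some price $w$, then $P^{(T+1)}$ contains a point with $H=1/8$.
\end{enumerate}
The number of inequalities of $P$ is bounded in terms of $m$ and the number of generators of the $G_k$ and $K_k$.
\end{lemma}

\subsection{The Polytope}

Let $W\ge1$ be an integer bounding $|\rho|+\|g\|_1$ on all the $G_k$. Define
\[
Z=\conv\bigl\{(x,y):\ x\in\Delta\cap\Z^6,\ \|y\|_\infty\le1/W,\ y\in Y_k\text{ whenever }x_k=0\bigr\}.
\]
This rational polytope contains $\Delta\times\{0\}$. By checking the generating points, we see that $gy\le x_k$ on $Z$ for all $(\rho,g)\in G_k$, and that $y\in Y_k$ on the face $x_k=0$ of $Z$.

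\begin{claim}\label{cl:Z}
One can compute $\delta>0$ in polynomial time such that $(x,y)\in Z$ whenever $x\in\Delta$, $\|y\|_\infty\le\delta$, and one of the following holds:
\begin{enumerate}
\item[(i)] $x_j\ge1/4$ for all $j$;
\item[(ii)] for some $k$, we have $x_k=0$, $y\in Y_k$, and $x_j\ge1/4$ for all $j\neq k$.
\end{enumerate}
\end{claim}

\begin{proof}
By sparsity, $y=\sum_Jy^J$ with $y^J\in\bigcap_{l\notin J}Y_l$. Here $J$ ranges over the three-element subsets of $\{1,\dots,6\}$, and in case (ii) only over those avoiding $k$. This is a feasible linear system whose right-hand side is linear in $y$. By Cramer's rule it has a solution with $\|y^J\|_\infty\le C_0\|y\|_\infty$, for a number $C_0$ computable in polynomial time.

Take $\delta=1/(80C_0W)$. Then $(\mathbf 1_J,80y^J)\in Z$. Give each of these at most $20$ points the weight $1/80$. Since $x-\sum_J\mathbf 1_J/80\ge0$, the remaining weight can be placed on a point of $\Delta\times\{0\}$ to obtain $(x,y)$.
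\end{proof}

Put $\gamma=10^{-3}$. Choose a rational $\epsilon>0$ with $\epsilon M\le\delta/20$, $\epsilon WM\le\gamma$ and $\epsilon V_0\le\gamma$. Choose an integer $N\ge20/\delta$ that clears the denominators of the vertices of $Z$. Set
\[
\eta_t=\frac12\Bigl(\frac25\Bigr)^t,\qquad \bar\eta_t=\frac{\eta_t}{1+\gamma},\qquad
\theta=\frac{3\cdot2^T}{6\cdot5^T+\epsilon V_0}\in[\bar\eta_T,\eta_T].
\]
The polytope is
\[
P=\bigl\{(x,y,h):\ (x,y)\in Z,\ h\ge0,\ (1+\epsilon\rho)h+gy\le x_k\ \text{ for all $k$ and }(\rho,g)\in G_k\bigr\},
\]
and its $m+6$ integer variables are $x_1,\dots,x_5$, the entries of $Ny$, and $H=h/\theta$. Only the vertices of the $G_k$ are needed in this description, so the bounds on time and size hold.

The face $h=0$ of $P$ is $Z\times\{0\}$, and its vertices are integer points. Since $0\in G_k$, we have $h\le x_k$ on $P$ for all $k$. Every integer point of $\Delta$ has a zero coordinate, so $P_I=Z\times\{0\}$. Finally, $P$ contains $(f,0,\bar\eta_0)$, so $P$ is full-dimensional by Claim~\ref{cl:Z}.

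\subsection{Cuts That Are Derived}\label{sec:upper}

\begin{claim}\label{cl:cuts}
For all $t$ and $k$ and every $(\rho,g)\in G_k^t$, the following inequality is valid for $P^{(t)}$:
\begin{equation}\label{eq:cut}
(5^t+\epsilon\rho)h+gy\le2^tx_k .
\end{equation}
\end{claim}

\begin{proof}
For $t=0$ this is the definition of $P$. Let $(\rho,g)\in G_k^{t+1}$, and apply the coordinate split $x_k$ to $P^{(t)}$. If $x_k\le0$, then $x_k=h=0$ and $y\in Y_k$, so the inequality holds because $g\in K_k$. If $x_k\ge1$, write $(\rho,g)$ as a sum of elements of the $G_j^t$, $j\neq k$, and add the five corresponding inequalities:
\[
(5^{t+1}+\epsilon\rho)h+gy\le2^t(3-x_k)\le2^{t+1}x_k .\qedhere
\]
\end{proof}

Adding one inequality from each register, we obtain
\begin{equation}\label{eq:height}
(6\cdot5^t+\epsilon V)h\le3\cdot2^t\quad\text{on }P^{(t)},\qquad\text{whenever }(V,0)\in\sum_kG_k^t .
\end{equation}
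Under the hypothesis of (a), this gives $H<1$ on $P^{(T)}$. Hence $H\le0$ on $P^{(T+1)}$, which proves (a). In all cases, $t=T+1$ and $V=0$ give $h\le\eta_{T+1}<\theta$ on $P^{(T+1)}$, so the rank is at most $T+2$.

\subsection{Points That Survive}

Call $(x,y)$ \emph{central} if $x\in\Delta$, $\|x-f\|_\infty\le\gamma$ and $\|y\|_\infty\le\delta/10$. We will use the following observation repeatedly.
\begin{quote}
$(\ast)$ A convex set containing $Z\times\{0\}$ and $(f,0,\eta)$ contains every $(x,y,h)$ with $(x,y)$ central and $0\le h\le0.9\eta$.
\end{quote}
Indeed, the ray from $(f,0,\eta)$ through $(x,y,h)$ reaches height zero at a point whose displacement from $(f,0)$ is at most ten times that of $(x,y)$. This point lies in $Z\times\{0\}$ by Claim~\ref{cl:Z}(i). Note that every set $(P^{(t)})^\omega$ contains $P_I=Z\times\{0\}$.

Let $b^t=(f,0,\bar\eta_t)$.

\begin{claim}\label{cl:generic}
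Suppose that $t<T$ and $b^t\in P^{(t)}$. Let $p=(x,y,h)$, where $(x,y)$ is central, $\|y\|_\infty\le\delta/20$ and $0\le h\le\eta_{t+1}$. Then $p\in(P^{(t)})^\omega$ for every integral function $\omega$ other than a coordinate split.
\end{claim}

\begin{proof}
We have $\theta\le\eta_{t+1}\le0.41\bar\eta_t$.

Suppose that $\omega$ involves some $y_i$. Changing $y_i$ by $\pm1/N$ keeps $p$ in $P^{(t)}$ by $(\ast)$, and changes $\omega$ by at least $1$ in each direction. So $p$ lies between two points of $P^{(t)}$ at which $\omega$ is an integer.

Suppose that $\omega$ involves $h$. Then $\omega(x,y,h')$ is an integer for some $h'\in[h,h+\theta]$. Since $h'\le0.82\bar\eta_t$, this point is in $P^{(t)}$ by $(\ast)$. The point $p$ lies between it and $(x,y,0)\in P_I$.

Otherwise $\omega$ involves only $x$. Lemma~\ref{lem:pyramid}(iii) gives $(f,0,\frac23\bar\eta_t)\in(P^{(t)})^\omega$, and we apply $(\ast)$ to this set.
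\end{proof}

Claim~\ref{cl:generic} applies to $p=b^{t+1}$, and Lemma~\ref{lem:pyramid}(ii) handles the coordinate splits for this point. Since $b^0\in P$, induction gives $b^t\in P^{(t)}$ for all $t\le T$. In particular the rank is at least $T+1$.

We now associate a point with every price $w$. Define
\[
F_k^t(w)=\frac{5^t+\epsilon\phi_k^t(w)}{2^t},\qquad h^t(w)=\frac{3}{\sum_kF_k^t(w)},\qquad
a^t(w)=h^t(w)\cdot\bigl(F^t_1(w),\dots,F^t_6(w),\ \epsilon w,\ 1\bigr).
\]
By induction $0\le\phi_k^t\le5^tWM$, so $(5/2)^t\le F_k^t\le(1+\gamma)(5/2)^t$. Consequently $\bar\eta_t\le h^t(w)\le\eta_t$, and the $(x,y)$-part of $a^t(w)$ is central with $\|y\|_\infty\le\delta/20$.

\begin{claim}\label{cl:survive}
For every $t\le T$ and every price $w$, we have $a^t(w)\in P^{(t)}$.
\end{claim}

\begin{proof}
For $t=0$ this follows from Claim~\ref{cl:Z}(i) and the definition of $\phi_k^0$. Let $t<T$ and $p=a^{t+1}(w)=(x,\epsilon hw,h)$. By Claim~\ref{cl:generic}, we only need to consider a coordinate split $x_k$.

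Let $w'$ attain the minimum defining $\phi_k^{t+1}(w)$, so that $\sum_{j\ne k}F_j^t(w')=2F_k^{t+1}(w)$. Define $p'=(x',\epsilon h'w',h')$ by
\[
h'=1/F_k^{t+1}(w),\qquad x'_k=1,\qquad x'_j=h'F_j^t(w')\quad(j\ne k).
\]
The entries of $x'$ sum to $3$. Hence $p'=\lambda a^t(w')+(1-\lambda)(v^k,0,0)$, where $\lambda=h'/h^t(w')\le\frac45(1+\gamma)<1$. By induction, $p'\in P^{(t)}$.

Let $\mu=x_k=h/h'\in[0.49,0.51]$, and define $p''=(x'',y'',h'')$ by $p=\mu p'+(1-\mu)p''$. Then $h''=0$ and $x''_k=0$. For $j\ne k$ we have $x'_j\le0.41$, so $x''_j\ge0.49-0.51\cdot0.41>1/4$. Also
\[
y''=\frac{\epsilon h}{1-\mu}(w-w')\in Y_k,\qquad \|y''\|_\infty\le\epsilon M\le\delta,
\]
because $h\le1/5$. By Claim~\ref{cl:Z}(ii), $p''\in P_I$. Thus $p$ is a convex combination of points of $P^{(t)}$ with $x_k=1$ and $x_k=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:register}]
Only (b) remains. Its hypothesis says that $h^T(w)\ge\theta$. By Claim~\ref{cl:survive}, after lowering $a^T(w)$ towards $P_I$, we find a point $a=(x,y,\theta)\in P^{(T)}$ with $(x,y)$ central. We show that $p=(f,0,\theta/8)$ lies in $(P^{(T)})^\omega$ for every integral function $\omega$.

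If $\omega$ involves $y$, the first case in the proof of Claim~\ref{cl:generic} applies, since $b^T\in P^{(T)}$. If $\omega$ involves $x$ but not $y$, use Lemma~\ref{lem:pyramid}(i) with the apex $(f,0,\theta/2)\in P^{(T)}$, at which $H=1/2$. If $\omega$ involves only $H$, then $\omega(a)$ is an integer.In this case $p=\frac18a+\frac78p''$, where $p''=(f-(x-f)/7,\,-y/7,\,0)$ lies in $P_I$ by Claim~\ref{cl:Z}(i).
\end{proof}

\section{Computing with Register Systems}\label{sec:computing}

We pass from machines to register systems through an intermediate model. A \emph{convex recursion} of dimension $d$ consists of two nonnegative functions, $c_0$ on $\R^d$ and $c$ on $\R^{3d}$, each a maximum of finitely many rational affine functions. With $I=[0,1]^d$, its value functions are
\[
\Phi^0=c_0,\qquad \Phi^{t+1}(s)=\min_{s',s''\in I}\bigl\{c(s,s',s'')+\Phi^t(s')+\Phi^t(s'')\bigr\}.
\]
They are nonnegative and convex.

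\subsection{Machines as Convex Recursions}

\begin{lemma}\label{lem:recursion}
There is a fixed convex recursion of dimension $16$ for which it is EXPTIME-hard to decide whether $\Phi^T(s^*)<1$, given a rational $s^*\in I$ and $T\ge1$ in unary.
\end{lemma}

Fix an EXPTIME-complete language. By storing the tape on the two sides of the head, it can be decided in exponential time by a deterministic machine with two binary stacks. A stack is a sequence of bits with finitely many ones. In each state the machine pushes a given bit on one stack, or pops one stack and branches on the bit, or idles. The halting states idle, and we may assume that both stacks are zero on acceptance. From an input we can compute $n$, polynomial in its length, such that the machine halts within $2^n$ steps and no stack ever has a one beyond position $2^n$.

\paragraph{Encoding one step}
Let $E=\{(u,v):0\le v\le u(1-u)\}$. Every point of the arc $v=u(1-u)$ is an extreme point of $E$. The injective affine maps
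\[
\chi_0(u,v)=\Bigl(\frac u3,\frac{2u+v}9\Bigr),\qquad \chi_1(u,v)=\Bigl(1-\frac u3,\frac{2u+v}9\Bigr)
\]
send each of $[0,1]^2$, $E$ and the arc into itself, and their images of $[0,1]^2$ are disjoint. We encode the stack $b_1\cdots b_j00\cdots$ by the point $\chi_{b_1}\circ\dots\circ\chi_{b_j}(0,0)$ of the arc. We encode the states by distinct rational points of the arc. A configuration thus has a code $\kappa=(q,l,r)\in[0,1]^6$.

Let $\Gamma\subseteq[0,1]^{12}$ be the convex hull of the following pairs, where $q$ ranges over the states and $z,z'$ range over \emph{all} of $[0,1]^2$:
\begin{itemize}
\item $((q,z,z'),(q',\chi_b(z),z'))$, if $q$ pushes $b$ on the first stack and moves to $q'$;
\item $((q,\chi_b(z),z'),(q_b,z,z'))$ for $b=0,1$, if $q$ pops the first stack and moves to $q_b$ on reading $b$;
\item the analogous pairs for the second stack, and $((q,z,z'),(q,z,z'))$ if $q$ idles.
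\end{itemize}
This fixed rational polytope contains all the steps of the machine.

\begin{claim}\label{cl:step}
Let $\kappa$ be the code of a configuration, let $(\kappa,\kappa^+)\in\Gamma$, and suppose that both stack entries $l^+,r^+$ of $\kappa^+$ lie in $E$. Then $\kappa^+$ is the code of the next configuration.
\end{claim}

\begin{proof}
The state $q$ of $\kappa$ is an extreme point of $E$, so only pairs belonging to $q$ occur in the convex combination. If $q$ pushes or idles, these pairs lie on the graph of one affine map, and we are done. Suppose that $q$ pops the first stack; the second is symmetric. Then $r^+=r$, and
\[
l=(1-\beta)\chi_0(z_0)+\beta\chi_1(z_1),\qquad l^+=(1-\beta)z_0+\beta z_1,\qquad q^+=(1-\beta)q_0+\beta q_1
\]
for some $\beta\in[0,1]$ and $z_0,z_1\in[0,1]^2$. Write $\chi_1(z)-\chi_0(z)=(e(z),0)$, where $e>0$ on the square. Then
\[
l=\chi_0(l^+)+\beta\,(e(z_1),0)=\chi_1(l^+)-(1-\beta)(e(z_0),0).
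\]
If $0<\beta<1$, the extreme point $l$ lies strictly between two points of $E$, which is impossible. So $\beta\in\{0,1\}$ and $l=\chi_\beta(l^+)$. As the two maps are injective with disjoint images, $\beta$ is the top bit and $l^+$ is the code of the remaining stack.
\end{proof}

The condition $l^+,r^+\in E$ is not polyhedral. We enforce it with the polytope
\[
\Sigma=\{((u,v),(u^+,v^+))\in[0,1]^4:\ u/3\le u^+\le1-u/3,\ 9v^+=2u+v\},
\]
which relates $z$ to the points of the segment $[\chi_0(z),\chi_1(z)]$. Powers of a relation denote repeated composition. If $(0,z)\in\Sigma^{2^n}$, then $z\in E$. Conversely, $(0,z)\in\Sigma^{2^n}$ for the code $z$ of every stack that occurs in the run. Let
\[
\Gamma_n=\{(\kappa,\kappa^+)\in\Gamma:\ (0,l^+),(0,r^+)\in\Sigma^{2^n}\}.
\]
By Claim~\ref{cl:step}, the machine accepts if and only if $(\kappa_{\rm in},\kappa_{\rm acc})\in\Gamma_n^{2^n}$, where $\kappa_{\rm in}$ and $\kappa_{\rm acc}$ encode the initial and accepting configurations.

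\paragraph{Repeated squaring}
Pad points of $[0,1]^2$ with zeros, so that $\Sigma$ is also a relation on $[0,1]^6$. We use vectors $s=(\sigma,\kappa,\kappa^+)\in[0,1]^{14}$, where $\sigma\in[0,1]^2$ is a counter. Let $\mathcal R$ be the convex hull of two polytopes of triples $(s,s',s'')$:
\begin{align*}
\text{squaring:}\quad&s=((\sigma_1/2,\sigma_2/4),\kappa,\kappa^+),\quad s'=(\sigma,\kappa,\bar\kappa),\quad s''=(\sigma,\bar\kappa,\kappa^+);\\
\text{switching:}\quad&s=((1,1),\kappa,\kappa^+)\ \text{ with }(\kappa,\kappa^+)\in\Gamma,\quad s'=(0,0,l^+),\quad s''=(0,0,r^+).
\end{align*}
In the first line all parameters range over their unit cubes. Put $S^0=\{0\}\times\Sigma$ and
\[
S^{t+1}=\{s:\ (s,s',s'')\in\mathcal R\text{ for some }s',s''\in S^t\}.
\]

\begin{claim}\label{cl:square}
Let $T=2n+1$ and $\bar s=((2^{-n},4^{-n}),\kappa_{\rm in},\kappa_{\rm acc})$. Then $\bar s\in S^T$ if and only if the machine accepts.
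\end{claim}

\begin{proof}
Consider a triple of $\mathcal R$ with weight $\lambda$ on switching. The vectors $s'$ and $s''$ have a common counter $\sigma'$ with $\sigma'_1\le1-\lambda$, and $s$ has counter $\sigma=(\sigma'_1/2+\lambda,\ \sigma'_2/4+\lambda)$. Therefore
\[
\sigma_2-\sigma_1^2=\tfrac14\bigl(\sigma'_2-(\sigma'_1)^2\bigr)+\lambda(1-\lambda-\sigma'_1).
\]
By induction, $\sigma_2\ge\sigma_1^2$ on every $S^t$.

Now let $s',s''\in S^t$ and $\sigma=(a,a^2)$. Both terms on the right vanish, so $\lambda=0$ or $a=(1+\lambda)/2$. Hence $a\le1/2$ forces pure squaring, with $\sigma'=(2a,4a^2)$. Since always $a\le(1+\lambda)/2$, the value $a=1$ forces pure switching.

It follows that the section of $S^n$ at $\sigma=0$ is $\Sigma^{2^n}$, the section of $S^{n+1}$ at $\sigma=(1,1)$ is $\Gamma_n$, and the section of $S^{2n+1}$ at $\sigma=(2^{-n},4^{-n})$ is $\Gamma_n^{2^n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recursion}]
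Describe $S^0$ and $\mathcal R$ by inequalities with integer coefficients. In a first recursion, let $c_0$ and $c$ be the largest violation of these inequalities, or zero if none is violated. Its value $\Phi_1^T(\bar s)$ is zero exactly when $\bar s\in S^T$.

Unfolded along a binary tree, $\Phi_1^T(\bar s)$ is the value of a linear program with $O(2^T)$ variables: a vector in $[0,1]^{14}$ at each node other than the root, and a nonnegative cost at each node. The objective is the sum of the costs. The constraint rows are integral and have bounded Euclidean norm. The right-hand side has a common denominator $2^{O(2^T)}$, namely that of $\bar s$. The optimum is attained at a vertex. By Cramer's rule and Hadamard's inequality, there is an integer $K\ge2$, depending only on the machine, such that $\Phi_1^T(\bar s)$ is either zero or at least $K^{-2^T}$.

In a second recursion, on pairs $s=(a,b)$, take
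\[
c_0=|b-a/K|,\qquad c=|a-a'|+|b'-a''|+|b''-b|.
\]
We claim that $\Phi_2^t(a,b)=|b-\mu a|$ on $[0,1]^2$, where $\mu=K^{-2^t}$. In the induction step, the lower bound follows from
\[
b-\mu^2a=(b-b'')+(b''-\mu a'')+\mu(a''-b')+\mu(b'-\mu a')+\mu^2(a'-a),
\]
and it is attained at $a'=a$, $b'=a''=\mu a$, $b''=b$.

Run the two recursions side by side and add their costs. For $s^*=(\bar s,1,1)$ we get
\[
\Phi^T(s^*)=\Phi_1^T(\bar s)+1-K^{-2^T},
\]
which is less than $1$ exactly when the machine accepts.
\end{proof}

\subsection{Convex Recursions as Register Systems}

\begin{lemma}\label{lem:simulation}
Fix a convex recursion of dimension $d$. Given a rational $s^*\in I$ and $T\ge1$ in unary, one can construct in polynomial time a sparse register system in dimension $3d+8$ and an integer $R\ge1$ such that $V=6R-3\Phi^T(s^*)$ satisfies
\[
(V,0)\in\sum_kG_k^T\qquad\text{and}\qquad\sum_k\phi_k^T(w)\le V\ \text{ for some price }w.
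\]
The number of generators of the system is bounded independently of $s^*$ and $T$.
\end{lemma}

The construction has two stages. The first gives a system, marked by hats, that evaluates $\Phi^t$. The second selects the argument $s^*$.

\paragraph{Evaluating the recursion}
Divide $\R^{3d+3}$ into three blocks of size $d+1$, indexed by $1,2,3$ modulo $3$. Let $[s]_k$ have $(1,s)$ in block $k$ and zeros elsewhere. A price is then a triple of affine functions $w_k(s)=[s]_kw$. With $s,s',s''$ ranging over $I$, set
\begin{align*}
\hat G_k&=\conv\bigl(\{0\}\cup\{(-c_0(s),[s]_k)\}\bigr)\qquad(k=1,2,3),\\
\hat G_4=\hat G_5&=\tfrac12\conv\bigl(\{0\}\cup\{(-c(s,s',s''),\ [s]_k-[s']_{k+1}-[s'']_{k+2}):k=1,2,3\}\bigr),
\end{align*}
and $\hat G_6=\{0\}$. These are fixed rational polytopes. Let $\hat K_k$ be the cone generated by the projection of $\hat G_k$ to $\R^{3d+3}$.

Registers 4 and 5 copy each other, so both contain $\hat G_4$ at all times. Adding the same element from each of them to elements of registers $k+1$ and $k+2$ shows, by induction, that
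\begin{equation}\label{eq:primal}
(-\Phi^t(s),[s]_k)\in\hat G_k^t\qquad(s\in I,\ k=1,2,3).
\end{equation}

Let $C$ be a positive integer bounding the $\ell_1$-norm of the coefficients, constant term included, of every affine piece of $c_0$ and $c$. Each $\Phi^t$ is $C$-Lipschitz in the maximum norm, and $\Phi^t\le(2^{t+1}-1)C$ on $I$. Put
\[
A=2^{T+2}C,\qquad \Lambda_t=3\cdot5^tA,\qquad \hat M=4\Lambda_T,\qquad g^*=[s^*]_1+[s^*]_2+[s^*]_3 .
\]

\begin{claim}\label{cl:dual}
There is a price $w^*\in[-\hat M,\hat M]^{3d+3}$ with $\sum_k\hat\phi_k^T(w^*)\le g^*w^*-3\Phi^T(s^*)$.
\end{claim}

\begin{proof}
All the affine functions constructed below are bounded by $2\Lambda_T$ on $I$, so their coefficients lie in $[-\hat M,\hat M]$. We begin with three facts.
\begin{enumerate}
\item[(1)] If $w-w'\in\hat Y_k$, then $\hat\phi_k^t(w)\le\hat\phi_k^t(w')$. This follows from the definitions.
\item[(2)] If $w\in\hat Y_k$, then $\hat\phi_k^t(w)\le0$. Indeed, $\hat\phi_k^t(0)\le0$ because costs are nonnegative, and we apply (1). In particular $\hat\phi_6^t\le0$.
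\item[(3)] If $w_1,w_2,w_3\le0$ on $I$, then $\hat\phi_4^t(w),\hat\phi_5^t(w)\le\hat\phi_4^0(w)$. This follows by induction from (2), choosing $w'=w$.
\end{enumerate}

Call an affine function $\ell$ a \emph{$t$-minorant} if $\ell\le\Phi^t$ and $|\ell|\le A$ on $I$. For $t<T$ and every $(t+1)$-minorant $\ell$ there are $t$-minorants $\ell',\ell''$ with
\begin{equation}\label{eq:splitting}
\ell(s)-\ell'(s')-\ell''(s'')\le c(s,s',s'')\qquad\text{on }I^3 .
\end{equation}
To see this, note that $c+\Phi^t(s')+\Phi^t(s'')-\ell(s)\ge0$ on $I^3$. By the minimax theorem this remains true when $c$ is replaced by a suitable convex combination of its pieces. Write that combination as $e_0(s)+e_1(s')+e_2(s'')$, with $e_1$ and $e_2$ linear. Then $\ell'=\min_I(\Phi^t+e_1)-e_1$ and $\ell''=\min_I(\Phi^t+e_2)-e_2$ have the required properties.

Next we show, for $t\le T$ and $k\in\{1,2,3\}$, that
\begin{equation}\label{eq:main-dual}
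\hat\phi_k^t(w)\le\Lambda_t\qquad\text{whenever $w_k=\ell+\Lambda_t$ for a $t$-minorant $\ell$.}
\end{equation}
This is clear for $t=0$. For the step to $t+1$, assume $k=1$ by symmetry, let $\lambda=\Lambda_t$, and take $\ell',\ell''$ from \eqref{eq:splitting}. Consider the prices
\[
w'=(\ell+5\lambda,\ \ell'+\lambda,\ \ell''+\lambda),\qquad w''=(\ell-\lambda,\ \ell'-2\lambda,\ \ell''-2\lambda).
\]
The difference $w-w'$ vanishes in block 1, so it lies in $\hat Y_1$. By induction, $\hat\phi_2^t(w')+\hat\phi_3^t(w')\le2\lambda$.

The difference $w'-w''=(6\lambda,3\lambda,3\lambda)$ takes the values $0,-6\lambda,-6\lambda$ on the three families of generators of $\hat K_4$, so it lies in $\hat Y_4=\hat Y_5$. The components of $w''$ are nonpositive on $I$. By (1) and (3),
\[
\hat\phi_4^t(w')+\hat\phi_5^t(w')\le2\hat\phi_4^0(w'')\le\max\{3\lambda,\ \lambda+3A\}=3\lambda .
\]
Here \eqref{eq:splitting} bounds the first family by $3\lambda$, and the other two families give at most $\lambda+3A$. Altogether $\hat\phi_1^{t+1}(w)\le5\lambda=\Lambda_{t+1}$, which proves \eqref{eq:main-dual}.

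Finally, let $\ell$ be an affine function supporting $\Phi^T$ on $\R^d$ at $s^*$. It is a $T$-minorant by the Lipschitz bound. Let all three components of $w^*$ equal $\ell+\Lambda_T$. Then $w^*\in\hat Y_4=\hat Y_5$, since $\Lambda_T\ge3A$. By (2) and \eqref{eq:main-dual},
\[
\sum_k\hat\phi_k^T(w^*)\le3\Lambda_T=g^*w^*-3\Phi^T(s^*).\qedhere
\]
\end{proof}

\paragraph{Selecting the argument}
It remains to cancel $g^*$ in the final sum. We divide $-g^*$ into six pieces and keep one piece in each register at all times. An update sees only five registers, so the pieces can meet only in a sum of all six.

Add five coordinates. Let $\tau^j=(0,e^j)$ for $j\le5$ and $\tau^6=-(g^*,\mathbf 1)$, so that $\sum_j\tau^j=-(g^*,0)$. Group the registers into the pairs $\{1,2\}$, $\{3,6\}$, $\{4,5\}$, and let $\bar k$ be the partner of $k$. Put $R=(3d+3)\hat M$, so that $|g^*w|\le R$ whenever $\|w\|_\infty\le\hat M$. The final system is
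\[
G_k=\hat G_k+[0,1]\cdot(R,\tau^k),\qquad K_k=\hat K_k+\cone\{\tau^k,\tau^{\bar k}\},\qquad M=(5T+1)R .
\]
We write its prices as $(w,u)$, where $u_j$ is the inner product of the price with $\tau^j$. Thus $u\in\R^6$ is subject to the equation $\sum_ju_j=-g^*w$, and
\[
Y_k=\{(w,u):\ w\in\hat Y_k,\ u_k\le0,\ u_{\bar k}\le0\}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
Let $i(k,t)$ be $k$ for even $t$ and $\bar k$ for odd $t$. Partners can exchange their pieces in each round, so by induction $G_k^t\supseteq\hat G_k^t+[0,1]\cdot(R,\tau^{i(k,t)})$. Together with \eqref{eq:primal}, this gives $(V,0)\in\sum_kG_k^T$.

Let $U_t=(5(T-t)+1)R$. We claim that for $t\le T$, $\|w\|_\infty\le\hat M$ and $\|u\|_\infty\le U_t$,
\begin{equation}\label{eq:pieces}
\phi_k^t(w,u)\le\hat\phi_k^t(w)+(R+u_{i(k,t)})^+ .
\end{equation}
For $t=0$ equality holds. For the step to $t+1$, let $w'$ attain $\hat\phi_k^{t+1}(w)$, and let $i=i(k,t+1)=i(\bar k,t)$. Set $u'_i=u_i$ and $u'_{\bar i}=U_t$. Give the other four entries the value $-(g^*w'+u_i+U_t)/4$, which lies in $[-U_t,-R]$. Then $(w',u')$ is a price and $(w,u)-(w',u')\in Y_k$. Apply \eqref{eq:pieces} at $(w',u')$ to the five registers other than $k$. Register $\bar k$ contributes the extra term $(R+u_i)^+$, and the other four contribute no extra term. This proves \eqref{eq:pieces}.

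Take $w^*$ from Claim~\ref{cl:dual} and $u_j=-g^*w^*/6$ for all $j$. Then \eqref{eq:pieces} gives
\[
\sum_k\phi_k^T(w^*,u)\le g^*w^*-3\Phi^T(s^*)+6R-g^*w^*=V .
\]

For sparsity, consider three kinds of elementary vectors.
\begin{enumerate}
\item[(1)] $w$ is supported on one block $j$, and $u=-(g^*w)e^4$. This lies in $Y_l$ for $l\notin\{j,4,5\}$, and also in $Y_j$ if $w\in\hat Y_j$.
\item[(2)] $w\in\hat Y_4$ and $u=-(g^*w)e^1$. This lies in $Y_4$, $Y_5$ and $Y_6$.
\item[(3)] $w=0$ and $u$ is a nonnegative multiple of $e^i-e^j$. This lies in $Y_l$ for $l\notin\{i,\bar i\}$.
\end{enumerate}
Let $(w,u)\in Y_k$. If $k\in\{4,5\}$, subtract the vector of kind (2) given by $w$. Otherwise subtract the three vectors of kind (1) given by the blocks of $w$. The subtracted vectors lie in $Y_k$. What remains is $(0,\tilde u)$ with $\sum_j\tilde u_j=0$ and $\tilde u_k,\tilde u_{\bar k}\le0$, which is a sum of vectors of kind (3) with $i\notin\{k,\bar k\}$. In the same way, an arbitrary vector is a sum of vectors of kinds (1) and (3).
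\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take an instance $(s^*,T)$ of the problem in Lemma~\ref{lem:recursion}. Lemma~\ref{lem:simulation} gives a sparse register system in dimension $3\cdot16+8=56$. Apply Lemma~\ref{lem:register} with $V_0=6R-3$ to obtain $P\subseteq\R^{62}$, and let $t=T+1$. If $\Phi^T(s^*)<1$, then $V>V_0$ and case (a) holds. Otherwise $V\le V_0$ and case (b) holds. The promises follow from the same two lemmas. \qed

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Either algorithm would distinguish (a) from (b); for the second, take the last coordinate as the objective. By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^n)$. It reduces to instances of length $O(n^a)$ for some constant $a$, and any $\epsilon_0<1/a$ works.
\end{proof}

\section{Applications}

\subsection{Rank of Cuts for Corner Relaxations}

To prove Theorem~\ref{thm:corner}, we write $P$ in terms of its slacks and relax the resulting equations to congruences. One round of split cuts restores the equations on a face, and performs the first round for $P$ at the same time. All constants below can be computed in polynomial time.

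Write the polytope of Theorem~\ref{thm:main} in its integer coordinates as $P=\{p:\ell_i(p)\ge0,\ i=1,\dots,n\}$, with integral functions $\ell_i$. After adding redundant bounds, we may assume that $\ell_i(p)=p_i+B$ for $i\le62$. The number $n$ is bounded by an absolute constant. For $z\in\R^n$ put
\[
p_i=z_i-B\quad(i\le62),\qquad e_i=z_i-\ell_i(p)\quad(i>62).
\]
The map $z\mapsto(p,e)$ is affine and unimodular. Consider the corner relaxation with nonbasic variables $z\in\Z^n_+$ and basic variables $e_i/D$, where the positive integer $D$ is chosen below. Let $C^{(t)}$ be the $t$-th split closure of its linear relaxation. The section $e=0$ of $C^{(0)}$ is $P$, and integral functions restrict there to integral functions of $p$ or to integer constants. Hence
\begin{equation}\label{eq:section}
P^{(t)}\times\{0\}\subseteq C^{(t)}\qquad\text{for all }t.
\end{equation}

\paragraph{The first round}
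Since $P$ is bounded and full-dimensional, there is a strictly positive integer vector $\nu$ such that $\sum_i\nu_i\ell_i(p)$ is a constant $\beta>0$. Let $\sigma=\nu z-\beta=\sum_{i>62}\nu_ie_i$. Scale $\nu$ so that the functions $\sigma\pm e_i$ have nonnegative coefficients in $z$. If $D$ exceeds the absolute values of their constant terms, then the integral functions $(\sigma\pm e_i)/D$ exceed $-1$ on $C^{(0)}$. So on $C^{(1)}$ we have
\begin{equation}\label{eq:near}
|e_i|\le\sigma\quad(i>62),\qquad\text{and therefore}\qquad \ell_i(p)\ge-\sigma\quad(i\le n).
\end{equation}

Let $J(p)\ge0$ be the inequality \eqref{eq:cut} for a vertex of $G_k^1$. It is valid on both sides of the split $x_k$ of $P$, and both sides are nonempty. By Farkas' lemma there are nonnegative rational multipliers such that
\[
J_0=uz+u_0-\lambda x_k\qquad\text{and}\qquad J_1=u'z+u'_0+\lambda'(x_k-1)
\]
both agree with $J$ when $e=0$. If $\lambda+\lambda'=0$, then $J_0\ge0$ on $C^{(0)}$. Otherwise let $\zeta=(J_0-J_1)/(\lambda+\lambda')$, a rational linear function of $e$. Take $D$ to be a multiple of the denominators of all these functions $\zeta$. Then $x_k+\zeta$ is integral, and
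\[
J_0-\lambda\zeta=J_1+\lambda'\zeta\ge0
\]
holds on both sides of its disjunction. In either case $C^{(1)}$ satisfies an inequality that differs from $J\ge0$ by a linear function of $e$.

\paragraph{The later rounds}
We claim that, for a suitable integer $\Theta$ and all $t\ge1$ and $(\rho,g)\in G_k^t$,
\begin{equation}\label{eq:robust}
(5^t+\epsilon\rho)h+gy\le2^tx_k+5^t\Theta\sigma\qquad\text{on }C^{(t)}.
\end{equation}
For $t=1$ this follows from the preceding paragraph, \eqref{eq:near} and convexity. For the induction step, use the split $x_k$. On the side $x_k\ge1$, add five inequalities as in Claim~\ref{cl:cuts}.

On the side $x_k\le0$, \eqref{eq:near} says that $p$ violates the inequalities of the nonempty polytope $P\cap\{x_k\le0\}$ by at most $\sigma$. By Hoffman's error bound \cite{Hoffman}, $p$ is within distance $\Theta_0\sigma$ of this polytope, where $\Theta_0$ is bounded in terms of the subdeterminants of the system. Inequality \eqref{eq:cut} holds on this polytope. Its coefficients, divided by $5^t$, are bounded independently of $t$, because $|\rho|+\|g\|_1\le5^tW$ on $G_k^t$. So one choice of $\Theta$ gives \eqref{eq:robust} on this side for all $t$.

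\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Choose an integer $\Theta'>\max\{\Theta/\theta,B\}$ and consider the inequality $H\le\Theta'\sigma$. In the variables $z$ it reads $\Theta'\nu z-z_{62}\ge\Theta'\beta-B$, so it can be scaled to the form $\pi z\ge1$ with $\pi\ge0$.

Add six inequalities \eqref{eq:robust}, as in \eqref{eq:height}. The argument of Section~\ref{sec:upper} shows that the integral function $H-\Theta'\sigma$ is always less than $1$ on $C^{(T+1)}$, and that in case (a) it is already less than $1$ on $C^{(T)}$. Thus the cut is valid, and in case (a) it has rank at most $T+1$. In case (b), \eqref{eq:section} gives a point of $C^{(T+1)}$ with $H=1/8$ and $\sigma=0$, so the rank exceeds $T+1$.
\end{proof}

\subsection{Disjunctions with Bounded Coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The proof of case (a) uses only the functions $x_1,\dots,x_6$ and $H$, whose coefficients lie in $\{0,\pm1\}$. Case (b) persists when fewer splits are allowed. This proves hardness for $B=1$.

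For membership, let $L$ be the input length. Only $2^{\mathrm{poly}(L)}$ integral functions with $\|\alpha\|_\infty\le B$ take a value in $(0,1)$ on $P$. Suppose that the current closure $X$ is the projection of a linear system that includes the inequalities of $P$. Balas's formulation \cite{Balas} describes $X^\omega$ by two homogenized copies of this system, one for each side. As $P$ is bounded, this is exact even if a side is empty.

Imposing these descriptions for all relevant $\omega$, together with the inequalities of $P$, describes the next closure. Each round multiplies the encoding length by $2^{\mathrm{poly}(L)}$. Since $t\le L$, the last closure is the projection of a system of length $2^{\mathrm{poly}(L)}$. A description of $P_I$ can be found in exponential time by enumerating the integer points of $P$, and each of its inequalities can then be tested by linear programming.
\end{proof}

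\end{document}
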